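# A Short Proof of the Inapproximability of the Metric Time-Dependent TSP

Claude

*Autonomous unpublished manuscript*

**Abstract:** In the time-dependent traveling salesman problem (TDTSP), the travel time of an arc is a function of the departure time. Hansknecht, Joormann, and Stiller showed that, unless $\mathcal P=\mathcal{NP}$, the problem has no constant-factor approximation, even under the first-in-first-out (FIFO) property and the time-dependent triangle inequality. We give a simpler proof. All arcs are static except those returning to the source, which share one function. The triangle inequality then takes one line, and a single formula for the cost of a tour replaces the case analysis. In an appendix, we give a gadget-free proof of the same authors' inapproximability theorem for time-dependent spanning trees with general travel times.

**Keywords:** traveling salesman problem; time-dependent travel times; inapproximability

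## 1. Introduction

The traveling salesman problem (TSP) has no constant-factor approximation unless $\mathcal P=\mathcal{NP}$. The classical proof [1] takes an instance of a Hamiltonicity problem and charges a large penalty for each non-edge that a tour uses. These penalties violate the triangle inequality, and the metric TSP can indeed be approximated [2]. Hansknecht, Joormann, and Stiller [3, Theorem 1] showed that the triangle inequality no longer helps once travel times depend on time, even if they also have the FIFO property.

We prove their theorem by postponing the classical penalties. A non-edge causes a delay of just one unit, which the triangle inequality permits. When the traveler reaches the last vertex, the clock therefore shows how many non-edges were used. The arc back to the source reads off this number and collects all the penalties at once.

### 1.1. Preliminaries

We use the model of [3]. An instance consists of a directed graph $D=(V,A)$ on $n\ge 3$ vertices, a source $s\in V$, a set of times $\Theta=\{0,\dots,\theta^{\max}\}$, and a function $c_{uv}\colon\Theta\to\mathbb N$ for each arc $(u,v)$. A traveler who enters $(u,v)$ at time $\theta$ reaches $v$ at time $\theta+c_{uv}(\theta)$. A tour $T$ leaves $s$ at time $0$, passes through each of the other vertices once without waiting, and ends at $s$. Its cost $c(T)$ is the time of its return, and the TDTSP is the problem of minimizing this cost.

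The travel times have the *FIFO property* if $\theta+c_{uv}(\theta)$ is nondecreasing in $\theta$ for every arc. They satisfy the *time-dependent triangle inequality* if

$$c_{uw}(\theta)\le c_{uv}(\theta)+c_{vw}\bigl(\theta+c_{uv}(\theta)\bigr) \tag{1}$$

for all $u,v,w\in V$ whenever both $\theta$ and $\theta+c_{uv}(\theta)$ lie in $\Theta$. An *$\alpha$-approximation algorithm* runs in polynomial time and returns a solution costing at most $\alpha$ times the optimum.

The only result we use is the $\mathcal{NP}$-completeness of HAMILTONIAN PATH with a prescribed start [4, Problem GT39]: given an undirected graph $G$ and a vertex $s$, decide whether some path starting at $s$ visits every vertex of $G$ exactly once.

### 1.2. Related Work

The closest work is the proof in [3] and its precursor in the preprint [5, Theorem 3.1], which does not mention the FIFO property in its statement. Both start from HAMILTONIAN CYCLE, give edges length one and non-edges length two, and make every arc slow after a deadline. The proof in [3] adds an exception for non-edges that enter $s$ at time $n-1$, and then distinguishes cases according to where a tour uses a non-edge. Both proofs are short, although each needs a small correction at the deadline (see Remark 2).

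The idea of using elapsed time to amplify the difference between lengths one and two is due to [3,5]. The lengths themselves are standard [6], and the gap argument is that of Sahni and Gonzalez [1]. Our contribution is to replace the deadline by a linear charge on the return arcs alone. The first $n-1$ steps of every tour are then static, so its cost can be written down exactly.

Related hardness results are known for other models involving time. Böckenhauer et al. [7] treat the metric TSP with time windows. Michail and Spirakis [8] use HAMILTONIAN PATH with a prescribed start to show that the exploration of temporal graphs is hard to approximate.

### 1.3. Structure of This Paper

Section 2 contains the proof and compares it with the earlier ones. Section 3 concludes, and Appendix A deals with spanning trees.

## 2. Complexity

**Theorem 1.** *Let $\alpha>1$ be a constant. Unless $\mathcal P=\mathcal{NP}$, the TDTSP has no $\alpha$-approximation algorithm, even on complete directed graphs whose travel times satisfy the FIFO property and the time-dependent triangle inequality.*

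**Proof.** Let $G=(V,E)$ and $s\in V$ be an instance of HAMILTONIAN PATH with $n:=|V|\ge3$. Put $M:=\lceil\alpha n\rceil$ and $\theta^{\max}:=n(M+1)$. On the complete directed graph on $V$, define in polynomial time

$$c_{uv}(\theta):=\begin{cases}1 & \text{if } v\ne s \text{ and } \{u,v\}\in E,\\ 2 & \text{if } v\neq s \text{ and } \{u,v\}\notin E,\\ 1+M\cdot\max\{0,\ \theta-(n-1)\} & \text{if } v=s.\end{cases} \tag{2}$$

These functions are nondecreasing, so the FIFO property holds. They are also at least one, and changing the tail of an arc changes its travel time by at most one. This gives (1):

$$c_{uw}(\theta)\le 1+c_{vw}(\theta)\le c_{uv}(\theta)+c_{vw}\bigl(\theta+c_{uv}(\theta)\bigr).$$

A tour $T$ with $k$ non-edges of $G$ among its first $n-1$ arcs enters its last arc at time $n-1+k$. That arc takes time $1+Mk$, so

$$c(T)=n+(M+1)k. \tag{3}$$

The tours with $k=0$ correspond to the Hamiltonian paths of $G$ starting at $s$. They cost $n$, and all other tours cost more than $\alpha n$. An $\alpha$-approximation algorithm therefore returns a tour of cost $n$ exactly when such a path exists, and so decides HAMILTONIAN PATH. $\square$

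**Remark 1 (Scope).** The theorem does not depend on conventions about the encoding or the time horizon. For fixed $\alpha$, all travel times in (2) are positive and polynomially bounded, so the reduction is polynomial even if every function is given as a table of unary numbers. Since $k\le n-1$ and $n\le M+1$, Equation (3) shows that every tour ends by time $\theta^{\max}$.

The proof also gives slightly more than is stated. It applies unchanged to $\alpha=n^p$ for any fixed positive integer $p$. Moreover, only the $n-1$ arcs entering $s$ depend on time, and they share one convex function with a single break point.

**Remark 2 (The Earlier Reductions).** Write $d_{uv}\in\{1,2\}$ for the static lengths used in [3,5].

- In [5], an arc takes time $d_{uv}$ if $\theta\le n$ and $\alpha n+1$ otherwise. A tour of static length $n+1$ enters all its arcs by time $n$. It therefore costs only $n+1$, and the claimed gap does not arise. One can repair this by moving the deadline to $\theta\le n-1$, passing to Hamiltonian paths, and enlarging the penalty and the horizon.
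- In [3, Equation (2)], an arc takes time $\lceil\alpha n\rceil+1$ if $\theta>n$ or $(v,\theta,d_{uv})=(s,n-1,2)$, and time $d_{uv}$ otherwise. For a vertex $u$ not adjacent to $s$, this gives $c_{us}(n-1)=\lceil\alpha n\rceil+1$ and $c_{us}(n)=2$, contrary to the FIFO property. Replacing $\theta>n$ by $\theta\ge n$ repairs the construction.

In both repaired reductions, every arc depends on time, and one has to follow when a tour crosses the deadline. With (2), that step disappears, and both directions of the reduction are read off from (3).

## 3. Conclusions and Future Work

Time dependence on the return arcs alone is enough to rule out a constant-factor approximation for the TDTSP with the FIFO property and the triangle inequality, unless $\mathcal P=\mathcal{NP}$. The clock counts the non-edges of a tour, and the last arc turns this count into the objective of the classical non-metric reduction.

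The return function in (2) has slope about $\alpha n$. It is natural to ask how the best approximation factor depends on a bound for the rate at which travel times may grow.

## Appendix A. Time-Dependent Spanning Trees

The clock can also count the edges of a path. This yields a short proof of [3, Theorem A1], which is proved there by a reduction from 3SAT with variable and clause gadgets.

**Definition A1** ([3]). *Consider a connected undirected graph with a root $s$ and a travel time function $c_e\colon\Theta\to\mathbb N$ for each edge $e$. Orient a spanning tree $T$ away from $s$, and let $\theta_T(u)$ be the time at which the tree path leaving $s$ at time $0$ reaches $u$. The time-dependent minimum spanning tree (TDMST) problem is to minimize*

$$c(T):=\sum_{(u,v)\in T}c_{\{u,v\}}\bigl(\theta_T(u)\bigr).$$

As in [3], neither the FIFO property nor the triangle inequality is imposed here.

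**Theorem A1.** *Let $\alpha>1$ be a constant. Unless $\mathcal P=\mathcal{NP}$, the TDMST problem with general travel times has no $\alpha$-approximation algorithm.*

**Proof.** Let $G=(V,E)$ and $s\in V$ be an instance of HAMILTONIAN PATH with $n:=|V|\ge 3$. Put $M:=\lceil\alpha n\rceil+1$ and $\theta^{\max}:=nM$, and let $t$ be a new vertex. On the complete graph on $V\cup\{t\}$, define in polynomial time

$$c_e(\theta):=\begin{cases}1 & \text{if } e\in E, \text{ or if } t\in e \text{ and } \theta=n-1,\\ M & \text{otherwise.}\end{cases}$$

Every spanning tree has $n$ edges, so all arrival times lie in $\Theta$. A Hamiltonian path of $G$ starting at $s$, extended to $t$, is a spanning tree of cost $n$.

Conversely, in a tree of cost less than $M$, every edge takes one unit of time. The tree path from $s$ to $t$ must then enter its last edge at time $n-1$, so it has $n-1$ earlier edges. These avoid $t$ and hence belong to $E$. They form a Hamiltonian path of $G$ starting at $s$.

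Since $\alpha n<M$, an $\alpha$-approximation algorithm returns a tree of cost less than $M$ exactly when such a path exists. $\square$
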